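# Dense Hebbian neural networks: signal-to-noise limits of local learning from labelled but unsorted examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian network with $N$ neurons, interaction order $P$ and $K\propto N^{P-1}$ random archetypes passes the standard signal-to-noise test with order $r^{-2}$ examples of quality $r$ per archetype under supervision, and with order $r^{-2P}$ without it. The supervised rule needs a teacher who both labels and sorts the examples. We ask how far this requirement can be weakened, keeping the same test and allowing every local learning rule. If labelled examples are shown once in random order and each synapse holds $o(K)$ bits, then, as $N\to\infty$ with the other parameters fixed, no rule beats the unsupervised Hebbian rule. If the teacher groups a fixed number $B$ of examples at a time and synapses carry $o(1)$ bits per example between batches, the threshold for small $r$ is $B^{1-P}r^{-2P}$ times an explicit constant. Adding $o(N)$ neurons that encode the label changes neither result. Conversely, for $P\ge3$ and an odd number of examples per archetype, we build a Hebbian network with $O(N)$ label neurons that needs no sorting and retrieves the majority vote of each class in two steps. The main tool is a discrete van Trees inequality for learners with little memory.

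## 1 Introduction

One aim of the theory of associative networks is to predict how much data a task requires. Agliari, Albanese, Alemanno, Alessandrelli, Barra, Giannotti, Lotito and Pedreschi studied this question for dense networks, where $N$ neurons interact in groups of $P$ and must infer $K\propto N^{P-1}$ archetypes from $M$ noisy examples each. Their stability analysis gives a threshold $M_\otimes$ of order $r^{-2}$ with a teacher [1] and of order $r^{-2P}$ without one [2], where $r$ is the correlation between an example and its archetype.

The teacher of [1] names the class of each example and also brings the examples of each class together, so that a synapse can multiply activities taken from different examples. The second service is demanding, since data usually arrive mixed. It is natural to look for a better rule that obtains the law $r^{-2}$ from the labels alone.

We show that no local rule with little memory does so, under the signal-to-noise test that defines $M_\otimes$ in [1]. On shuffled data and with $o(K)$ bits per synapse, the best rule in the thermodynamic limit is the unsupervised one, which ignores the labels. We also determine what partial sorting is worth. Finally, we show that the obstacle survives the addition of $o(N)$ neurons carrying a fixed code of the label, and that for $P\ge3$ it disappears with $O(N)$ of them. For comparison, the dual machine of [1] has one hidden neuron per archetype.

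Earlier work on supervised and semi-supervised Hebbian learning [1–5], and on its online implementation [6], analyses prescribed couplings. Dayan and Willshaw [7] optimized the signal-to-noise ratio among additive local rules. Here a synapse may run any algorithm within its memory, and we know of no earlier lower bound for that setting.

The closest mathematical results concern distributed inference. That marginal statistics govern estimation at zero communication rate goes back to work surveyed by Han and Amari [8]. For two interacting parties, related bounds are the Gap-Hamming theorem [9] and the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [10]. The Fisher-information bounds of [11] treat parties that are independent given the parameter. Our problem has many parties, the batches, which are correlated through hidden archetypes, and we need constants that do not grow exponentially with $M$. We obtain them by combining the idea of the van Trees inequality [12] with a variant of the pinning method [13, 14].

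Sec. 2 defines the setting, Sec. 3 states the lower bound and the constructions, and Sec. 4 derives the dataset thresholds. Sec. 5 concludes, and the Appendices contain the longer proofs.

## 2 Dense Hebbian neural networks with a limited teacher

The archetype entries $\xi_i^\mu$, for $i\le N$ and $\mu\le K$, are independent fair signs. Each example entry $\eta_i^{\mu,a}$, for $a\le M$, equals $\xi_i^\mu$ with probability $(1+r)/2$ and $-\xi_i^\mu$ otherwise, independently, where $0<r<1$. We write $x_T=\prod_{j\in T}x_j$. We fix $P\ge2$ and $\alpha>0$, and set

$$
d=\binom{N-1}{P-1},\qquad K=\lceil\alpha d\rceil,\qquad \rho_k=\frac{1-r^{2k}}{Mr^{2k}},\qquad \rho=\rho_1 .
$$

This is the high-load regime of [1], whose load $\gamma$ corresponds to $\alpha=2\gamma/P$.

**Definition 1.** A *curriculum* is a partition of the indices $(\mu,a)$ into batches, together with a sequence of $\Lambda$ batches to be presented, with repetitions allowed. It has *grouping $B$ with $D$ exceptions* if, after $D$ examples are removed, no batch contains more than $B$ examples of any class.

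**Definition 2.** The network may have $H\ge0$ *label neurons*, with a code $y^\mu\in\{0,1\}^H$ fixed in advance for each class. The field on the visible neuron $i$ is

$$
h_i(\sigma,y)=\sum_{|T|=P-1}J_T\,\sigma_T+\sum_{\substack{|T|\le P-2\\ |T|+|L|\le P-1}}J'_{T,L}\,\sigma_T\,y_L, \tag{2.1}
$$

where $T\subset[N]\setminus\{i\}$ and $L\subset[H]$. A rule is *local* if $J_T$ and $J'_{T,L}$ depend on the examples only through their entries on $T\cup\{i\}$.

The rule has *memory* $s\ge1$ if each $J_T$ is a real function of the final value of an $s$-bit state. At each presentation, the new state is a function of the old state and of the current batch restricted to $T\cup\{i\}$. All these functions may depend on $i$, $T$, the time and the whole curriculum, so every label is known. The *memory rate* is

$$
\theta=\frac{s\Lambda+D}{KM}.
$$

Memory is unlimited within a batch, and also for the couplings $J'$. Couplings need not be symmetric.

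**Definition 3.** For a fixed neuron $i$, let

$$
\mu_1=\frac1K\sum_\mu\mathbb E\big[\xi_i^\mu h_i(\xi^\mu,y^\mu)\big],\qquad \mu_2=\frac1K\sum_\mu\mathbb E\big[h_i(\xi^\mu,y^\mu)^2\big].
$$

The *noise-to-signal ratio* is $\mathcal N=\mu_2/\mu_1^2-1$ if $\mu_1>0$, and $\mathcal N=\infty$ otherwise. The rule *passes the test* if $\mathcal N<1$.

**Remark 1.** This is the test of [1, Sec. 4.2], averaged over classes. As $N\to\infty$, the supervised and unsupervised Hebbian rules give

$$
\mathcal N^{(sup)}=\rho+\alpha(1+\rho)^P,\qquad \mathcal N^{(unsup)}=\rho+\alpha(1+\rho_P).
$$

Both formulas are special cases of Proposition 2 below.

**Remark 2.** In the *interleaved* curriculum, the classes are split into blocks of $W$. Each block is shown in $M$ consecutive batches, each holding one example per class. Then $B=1$, $D=0$ and $\theta=s/W$. The case $W=1$ is a fully sorted dataset.

## 3 Analytical findings

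### 3.1 Few label neurons

Let

$$
\chi_B=\frac14\left[\left(\frac{1+3r^2}{1-r^2}\right)^B-1\right],\qquad \mathcal N_B=\alpha\left(1+\frac{B}{M\chi_B^P}\right).
$$

For fixed $B$ we have $\chi_B\sim Br^2$ as $r\to0$.

**Proposition 1 (Lower bound).** *Fix $B$ and $r_0<1$. There is $C=C(P,\alpha,B,r_0)$ such that, for all $N\ge P$, all $M$ and $H$, all $r\le r_0$, every curriculum with grouping $B$ and every local rule with memory rate $\theta$,*

$$
\frac1{\sqrt{1+\mathcal N}}\le\frac1{\sqrt{1+\mathcal N_B}}+C\sqrt\Delta,\qquad \Delta=(1+Mr^2)\sqrt\theta+\frac{H+1}N. \tag{3.1}
$$

*If $B=1$, this also holds with $\mathcal N^{(unsup)}$ in place of $\mathcal N_B$.*

The proof is in Appendices A and B. A matching rule is obtained by applying the prescription of [1] inside each batch.

**Proposition 2 (Batchwise Hebbian rule).** *Suppose that every batch is presented and contains $0$ or $B$ examples of each class. Let*

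$$
J_T\propto\sum_{\text{batches}}\ \sum_\mu\ \prod_{j\in T\cup\{i\}}\ \sum_{a:\,(\mu,a)\in\text{batch}}\eta_j^{\mu,a},\qquad J'=0. \tag{3.2}
$$

*For fixed $M$ and $r$, this rule has memory $O(\log K)$, and*

$$
\lim_{N\to\infty}\mathcal N=\rho+\alpha\left\{1+\frac BM\left[\left(1+\frac{1-r^2}{Br^2}\right)^P-1\right]\right\}. \tag{3.3}
$$

The proof is in Appendix C.

**Remark 3.** Under a moment condition, Proposition 1 also bounds the probability $\delta$ that $\xi_i^\mu h_i<0$, for a uniformly chosen class. Suppose that the fourth moment of the field is at most $\kappa\mu_2^2$. Hölder's inequality gives $\mathbb E|h_i|\ge\sqrt{\mu_2/\kappa}$, and Cauchy–Schwarz gives $\mu_1\ge\mathbb E|h_i|-2\sqrt{\delta\mu_2}$. For a nonzero field, it follows that $2\sqrt\delta\ge\kappa^{-1/2}-(1+\mathcal N)^{-1/2}$.

### 3.2 A linear number of label neurons

The term $H/N$ in (3.1) has the right scale. Let $p=P-1\ge2$, and let $H$ be the least integer with $\binom Hp\ge K$, so that $H\sim\alpha^{1/p}N$. Give the classes distinct $p$-element sets $L_\mu\subset[H]$, and let $y^\mu$ be the indicator of $L_\mu$. For $|L|=|T|=p$, define

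$$
J^{(1)}_{i,L}=\sum_{\mu,a}\eta_i^{\mu,a}y_L^\mu,\qquad J^{(2)}_{k,T}=\sum_{\mu,a}y_k^\mu\,\eta_T^{\mu,a},\qquad F_k(\sigma)=\binom Np^{-1}\sum_TJ^{(2)}_{k,T}\sigma_T .
$$

These are ordinary Hebbian counters, which can be updated one example at a time in any order. The Hamiltonian, of order $P$, is

$$
\mathcal H(\sigma,y)=-\sum_{i,L}J^{(1)}_{i,L}\sigma_iy_L-N^{3/4}\sum_ky_k\big(F_k(\sigma)-N^{-1/8}\big). \tag{3.4}
$$

Write $\hat\sigma_i^\mu=\operatorname{sign}\sum_a\eta_i^{\mu,a}$ for the majority vote.

**Proposition 3 (Retrieval without sorting).** *Fix $P\ge3$, $\alpha>0$, $r\in(0,1)$, an odd $M$, and $r'\in(0,1]$. For each class draw a fresh example $\sigma^\mu$ of quality $r'$. With probability tending to one as $N\to\infty$, the following holds for all $\mu$. Starting from $(\sigma^\mu,0)$, one parallel zero-temperature update of the label neurons, followed by one of the visible neurons, leads to $(\hat\sigma^\mu,y^\mu)$. This state is a strict local minimum of (3.4).*

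The proof is in Appendix C. The majority vote minimizes the error probability of each entry among all estimates based on the dataset. The network attains this accuracy at every fixed load, with no loss from cross-talk.

## 4 Bounds for the dataset size

### 4.1 Thresholds at vanishing memory rate

In this section $\alpha<1$, since otherwise even noiseless Hebbian storage fails the test in the limit. Set

$$
M_-=\frac{\alpha}{1-\alpha}\,\frac B{\chi_B^P},\qquad M_+=\frac1{1-\alpha}\left\{\frac{1-r^2}{r^2}+\alpha B\left[\left(1+\frac{1-r^2}{Br^2}\right)^P-1\right]\right\}.
$$

**Corollary 1.** *Fix $B$, $M$ and $r$, and let $N\to\infty$ with $\theta\to0$ and $H=o(N)$. If $M<M_-$, every local rule eventually fails the test on every curriculum with grouping $B$. For $B=1$ this holds whenever $M<M_+$. If $M>M_+$ is a multiple of $B$, rule (3.2) eventually passes on the curricula of Proposition 2. Moreover,*

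$$
M_\pm\sim\frac\alpha{1-\alpha}\,B^{1-P}r^{-2P}\qquad(r\to0).
$$

*Proof.* Here $\Delta\to0$. Compare $\mathcal N_B$, $\mathcal N^{(unsup)}$ and (3.3) with $1$. ∎

Our prefactor differs from the one quoted in [1] because we solve $\mathcal N<1$ without dropping terms.

**Corollary 2.** *Fix $M$ and $r$. Present the labelled examples once each, one at a time, in uniformly random order, and include the order in the averages $\mu_1,\mu_2$. If $s=o(K)$ and $H=o(N)$, every local rule has $\liminf_{N\to\infty}\mathcal N\ge\mathcal N^{(unsup)}$.*

*Proof.* Cut the stream into batches of length $w=\lceil\sqrt{sK}\rceil$. Call an example exceptional if its batch contains another example of its class, which happens with probability at most $w/K$. Then $B=1$ and $\mathbb E\theta=O(\sqrt{s/K})$. Given the order, (3.1) reads $\mu_1\le\omega\sqrt{\mu_2}$, where $\omega\to(1+\mathcal N^{(unsup)})^{-1/2}$ in $L^2$. Average over the order and apply Cauchy–Schwarz. ∎

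### 4.2 Comparison between sorted and unsorted regimes

The constant in Proposition 1 does not depend on $M$ or $r$, so the bound also constrains the passage from one law to the other.

**Corollary 3.** *There is $c=c(P,\alpha,B,r_0)>0$ with the following property. If $r\le r_0$, $\theta\le c$ and $H+1\le cN$, a local rule that passes the test with grouping $B$ has*

$$
M\ge c\min\big\{r^{-2P},\ r^{-2}\theta^{-1/2}\big\}.
$$

*Proof.* Otherwise $\mathcal N_B\ge1/(Cc)$ and $\Delta\le\sqrt c+2c$. For small $c$, the right side of (3.1) is then below $2^{-1/2}$. ∎

For the opposite direction, take the interleaved curriculum with $C\log(K/r)\le s\le W$. A synapse can track the sums of order $s/\log(2/r)$ classes for $M_0=\lceil Cr^{-2}\rceil$ batches, add their products to a counter, and move on to other classes. This computes the supervised rule with $M_0$ examples per class, which passes the test for large $N$. It uses

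$$
M=O\big(r^{-2}\theta^{-1}\log(2/r)\big).
$$

The unsupervised law therefore sets in when $W/s$ is a power of $1/r$. Up to logarithms, the exponent lies between $2(P-1)$ and $4(P-1)$.

## 5 Conclusion and outlooks

For random datasets at high load, we have shown the following.

1. Under the signal-to-noise test, local synapses with vanishing memory rate gain nothing from labels unless examples are grouped.
2. Under the same conditions, grouping a fixed number $B$ of examples divides the small-$r$ threshold by $B^{P-1}$. The rule of [1], applied batch by batch, attains the optimal constant.
3. These bounds persist with $o(N)$ label neurons. For $P\ge3$, a linear number suffices to retrieve the majority vote without sorting.

The lower bounds concern the first two moments of the field at the archetype, and they do not cover arbitrary multi-step dynamics. Extending them in that direction is open. So is the gap between $\theta^{-1/2}$ and $\theta^{-1}$ in Sec. 4.2.

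## Appendices

Constants $C$ may change from line to line. In Appendices A and B they depend only on $P,\alpha,B,r_0$ and the constant $C_0$ below.

### A. A van Trees inequality for learners with little memory

Fix a set $S$ of $P$ sites, restrict all vectors to $S$, and put $\Omega=\{\pm1\}^S$. Assume that no batch contains more than $B$ examples of a class. A *unit* $u$ is the nonempty set of examples of one class in one batch, and $x_u$ denotes its entries. We write $u\in\mu$ if its class is $\mu$. For $\zeta\in\Omega$, let

$$
\lambda_u^\zeta=\frac{\mathbb P(x_u\mid\xi^\mu=\zeta)}{\mathbb P(x_u\mid\xi^\mu)} .
$$

**Lemma 1.** *Let $\Pi$ be a function of the examples with at most $2^n$ values, each of whose level sets is a Cartesian product over the batches. Let $k\ge1$, and let $A$ be an $\Omega\times\Omega$ matrix with $|A|\le C_0$ such that*

$$
\sum_\zeta A(\xi,\zeta)=0,\qquad\sum_\xi A(\xi,\zeta)=-\zeta_S,\qquad r^{|U|}\Big|\sum_\zeta A(\xi,\zeta)\zeta_U\Big|\le C_0r^k\quad(U\subset S). \tag{A.1}
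$$

*Put $Z_u=\sum_\zeta A(\xi^\mu,\zeta)\lambda_u^\zeta$ for $u\in\mu$, and $G_\mu=\xi_S^\mu+\sum_{u\in\mu}Z_u$. Then, for $0<\epsilon\le1/2$,*

$$
\mathbb E\Big(\mathbb E\Big[\sum_\mu G_\mu\,\Big|\,\Pi\Big]\Big)^2\le C\left[\frac{(1+Mr^2)\,r^2n}\epsilon+\epsilon KMr^{2k}\right].
$$

*Proof.* We approximate the $G_\mu$ by nearly orthogonal variables $\psi_\mu$ that have mean zero given $\Pi$.

**Step 1: side information independent of the archetypes.** Let $\kappa=(1-r_0)/2$. Attach to every example entry $x$ a fair sign $z$, independent of the archetypes and of the other signs. Generate $x$ with mean $r\xi+\kappa z$, where $\xi$ is its archetype entry. This leaves the law of the dataset unchanged.

Let $R$ contain each unit independently with probability $t$, and let $I(t)=I(\Pi;z_R\mid\xi,R)$ be the conditional mutual information, in nats. It is a polynomial in $t$. Since the signs $z$ are independent, differentiating twice gives

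$$
I''(t)=\sum_{u\ne v}I_{uv},\qquad I_{uv}=I\big(z_u;z_v\mid\Pi,\xi,R,z_{R\setminus\{u,v\}}\big)\ge0 .
$$

We have $I(0)=0$, $I'(0)\ge0$ and $I(1)\le n$, so $\int_0^1(1-t)I''(t)\,dt\le n$. We can therefore fix $t\le\epsilon$ with $I''(t)\le2n/\epsilon$. Put $\mathcal Z=(R,z_R)$, which is independent of $\xi$.

Define $\tilde\lambda_u^\zeta$ like $\lambda_u^\zeta$, with both probabilities also conditioned on $\mathcal Z$, and define $\tilde Z_u,\tilde G_\mu$ accordingly. Then

$$
C^{-1}\le\tilde\lambda_u^\zeta\le C,\qquad|\tilde\lambda_u^\zeta-1|\le Cr,\qquad\mathbb E[\tilde\lambda_u^\zeta\mid\mathcal Z,\xi]=1 .
$$

As functions of $\zeta$, both likelihood ratios have the form $\prod_j(a_j+b_j\zeta_j)$ with $|a_j|\le C$ and $|b_j|\le Cr$. Hence (A.1) gives $|Z_u|,|\tilde Z_u|\le Cr^k$. Given $\xi$, the differences $Z_u-\tilde Z_u$ are independent and centred, and they vanish for $u\notin R$. Thus

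$$
\mathbb E\Big(\sum_\mu(G_\mu-\tilde G_\mu)\Big)^2\le C\epsilon KMr^{2k}. \tag{A.2}
$$

**Step 2: conditional means and covariances.** Write $\langle\cdot\rangle=\mathbb E[\cdot\mid\Pi,\mathcal Z,\xi]$. Distinct batches are independent under $\langle\cdot\rangle$, because level sets are products. Put

$$
e_u^\zeta=\langle\tilde\lambda_u^\zeta\rangle-1,\qquad c_{uv}=\max_{\zeta,\zeta'}\big|\langle\tilde\lambda_u^\zeta\tilde\lambda_v^{\zeta'}\rangle-\langle\tilde\lambda_u^\zeta\rangle\langle\tilde\lambda_v^{\zeta'}\rangle\big| .
$$

We claim that

$$
\sum_{u,\zeta}\mathbb E(e_u^\zeta)^2\le Cr^2n,\qquad\sum_{u\ne v}\mathbb Ec_{uv}^2\le Cr^4n/\epsilon. \tag{A.3}
$$

Given $(\mathcal Z,\xi)$, the units are independent. If the observed value of $\Pi$ has conditional probability $q$, Jensen's inequality and Hoeffding's lemma give, for all real $a_u$,

$$
\sum_ua_ue_u^\zeta\le\ln(1/q)+Cr^2\sum_ua_u^2 .
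$$

Optimizing and using $\mathbb E\ln(1/q)\le n$ proves the first bound.

For the second, let $Q$ be the law of $(x_u,x_v)$ under the conditioning in $I_{uv}$, with marginals $Q_u,Q_v$. Given the examples and $\xi$, each sign $z$ is drawn from its own entry through the kernel $(1+r\xi x+\kappa zx)/(2+2r\xi x)$. The entries and the determinant of this $2\times2$ kernel are at least $\kappa/4$. Inverting the kernels and applying Pinsker's inequality gives

$$
\mathbb E\|Q-Q_u\otimes Q_v\|_1^2\le CI_{uv}.
$$

Under $\langle\cdot\rangle$, the law of $(x_u,x_v)$ is $Q$ reweighted by a function of $x_u$ times a function of $x_v$, both with values in $[C^{-1},1]$. The reweighted covariance is $Cr^2$-Lipschitz in $Q$ and vanishes on product laws. So $\mathbb Ec_{uv}^2\le Cr^4I_{uv}$, and (A.3) follows.

Let $\ell_\mu(\zeta)$ be the log-probability of the observed $\Pi$ given $\mathcal Z$ and the archetypes, with $\xi^\mu$ replaced by $\zeta$. The vector $\ell_\mu$ does not depend on $\xi^\mu$, and

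$$
\ell_\mu(\zeta)-\ell_\mu(\xi^\mu)=\sum_{u\in\mu}\ln(1+e_u^\zeta).
$$

Distinct units $u,u'\in\mu$ lie in distinct batches, so

$$
\mathbb E[e_u^\zeta e_{u'}^\zeta]=\mathbb E[(\tilde\lambda_u^\zeta-1)(\tilde\lambda_{u'}^\zeta-1)]=0. \tag{A.4}
$$

Put $\delta_\mu=\min\{1,\max_\zeta|\ell_\mu(\zeta)-\ell_\mu(\xi^\mu)|\}$. Expanding the logarithm, and using $\min(1,y)^2\le y$ on the remainder, gives

$$
\delta_\mu^2\le C\sum_\zeta\Big[\Big(\sum_{u\in\mu}e_u^\zeta\Big)^2+\sum_{u\in\mu}(e_u^\zeta)^2\Big].
$$

By (A.3) and (A.4),

$$
\sum_\mu\mathbb E\delta_\mu^2\le Cr^2n. \tag{A.5}
$$

**Step 3: the test variables.** For $\ell\in\mathbb R^\Omega$, let $\pi_\ell$ be the probability measure on $\Omega$ proportional to $e^\ell$. Define

$$
\Phi_0(\xi,\ell)=\xi_S+2^P\sum_\zeta A(\xi,\zeta)\pi_\ell(\zeta),\qquad\Phi(\xi,\ell)=\Phi_0(\xi,\ell)-\sum_{\xi'}\pi_\ell(\xi')\Phi_0(\xi',\ell).
$$

The function $\Phi$ is a polynomial in $\pi_\ell$. It is therefore bounded together with its first three derivatives in $\ell$, and the coordinates of its gradient sum to zero. The row and column conditions in (A.1) give

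$$
\Phi(\xi,0)=\xi_S,\qquad\nabla\Phi(\xi,0)=A(\xi,\cdot).
$$

Differentiating $\sum_\xi e^{\ell(\xi)}\Phi(\xi,\ell)=0$ in a direction $g\in\mathbb R^\Omega$ gives the integration-by-parts identity

$$
\sum_\xi\pi_\ell(\xi)\big[\Phi(\xi,\ell)g(\xi)+\nabla\Phi(\xi,\ell)\cdot g\big]=0. \tag{A.6}
$$

Set $\phi_\mu=\Phi(\xi^\mu,\ell_\mu)$, $A_\mu=\nabla\Phi(\xi^\mu,\ell_\mu)$, and

$$
Y_u=\sum_\zeta A_\mu(\zeta)\frac{\tilde\lambda_u^\zeta}{\langle\tilde\lambda_u^\zeta\rangle}\quad(u\in\mu),\qquad\psi_\mu=\phi_\mu+\sum_{u\in\mu}Y_u .
$$

Given $\Pi$, $\mathcal Z$ and the other archetypes, $\xi^\mu$ has law $\pi_{\ell_\mu}$. Also $\langle Y_u\rangle=0$. Hence $\mathbb E[\psi_\mu\mid\Pi]=0$.

**Step 4: diagonal terms.** Both $|\xi_S^\mu-\phi_\mu|$ and $|A(\xi^\mu,\cdot)-A_\mu|$ are at most $C\delta_\mu$. Therefore

$$
|\langle\tilde G_\mu-\psi_\mu\rangle|\le C\delta_\mu+C\sum_\zeta\Big|\sum_{u\in\mu}e_u^\zeta\Big| .
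$$

The coefficient of $\tilde\lambda_u^\zeta$ in $\tilde Z_u-Y_u$ is $O(\delta_\mu+|e_u^\zeta|)$. So the variance of $\tilde G_\mu-\psi_\mu$ under $\langle\cdot\rangle$ is at most $Cr^2\sum_{u\in\mu,\zeta}[\delta_\mu^2+(e_u^\zeta)^2]$. Each class has at most $M$ units, and (A.3)–(A.5) give

$$
\sum_\mu\mathbb E(\tilde G_\mu-\psi_\mu)^2\le C(1+Mr^2)\,r^2n. \tag{A.7}
$$

**Step 5: off-diagonal terms.** Let $\mu\ne\nu$. The variables $\tilde G_\mu,\tilde G_\nu$ are independent and centred, so $\mathbb E[\tilde G_\mu\tilde G_\nu]=0$.

Next, each summand $f$ of $\tilde G_\nu$ depends on $\xi^\nu$, $\mathcal Z$ and at most one unit $v\in\nu$. Let $g(\zeta)$ be the value of $\langle f\rangle$ when $\xi^\mu$ is replaced by $\zeta$. If some $u\in\mu$ shares a batch with $v$, then $g(\zeta)=\langle f\tilde\lambda_u^\zeta\rangle/\langle\tilde\lambda_u^\zeta\rangle$. Otherwise $g$ is constant. In both cases

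$$
\langle f\psi_\mu\rangle=\phi_\mu\,g(\xi^\mu)+A_\mu\cdot g .
$$

Averaging over $\xi^\mu$ and using (A.6) gives $\mathbb E[\psi_\mu\tilde G_\nu]=0$.

It remains to bound $\mathbb E[\psi_\mu\psi_\nu]$. Condition on $\Pi$, $\mathcal Z$ and all archetypes except $\xi^\mu,\xi^\nu$. Write the log-likelihood of these two as $\ell(\zeta)+\ell'(\zeta')+w(\zeta,\zeta')$, where $w$ has zero row and column sums. Let $\sum'$ range over pairs $u\in\mu$, $v\in\nu$ in a common batch. There are at most $M$ such pairs. Up to a function of $\zeta$ plus a function of $\zeta'$, the matrix $w$ equals

$$
{\sum}'\ln\big(1+\Gamma_{uv}(\zeta,\zeta')\big),\qquad\Gamma_{uv}(\zeta,\zeta')=\frac{\langle\tilde\lambda_u^\zeta\tilde\lambda_v^{\zeta'}\rangle}{\langle\tilde\lambda_u^\zeta\rangle\langle\tilde\lambda_v^{\zeta'}\rangle}-1 .
$$

Here $1+\Gamma_{uv}\ge C^{-1}$ and $|\Gamma_{uv}|\le Cc_{uv}$, so $\|w\|_\infty^2\le CM\sum'c_{uv}^2$. Since $A_\mu$ and $A_\nu$ have zero sum,

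$$
\langle\psi_\mu\psi_\nu\rangle=\phi_\mu\phi_\nu+{\sum}'A_\mu^{\top}\Gamma_{uv}A_\nu=\phi_\mu\phi_\nu+A_\mu^\top wA_\nu+O\Big({\sum}'c_{uv}^2\Big).
$$

Let $\mathcal F(w)$ be the average of $\phi_\mu\phi_\nu+A_\mu^\top wA_\nu$ under the law of $(\xi^\mu,\xi^\nu)$ proportional to $e^{\ell+\ell'+w}$. In this expression $\ell_\mu=\ell+w(\cdot,\xi^\nu)$ and $\ell_\nu=\ell'+w(\xi^\mu,\cdot)$, up to constants.

At $w=0$ the law is a product, so $\mathcal F(0)=0$. Let $\Theta$ be the average of $\Phi(\zeta,\ell)\Phi(\zeta',\ell')w(\zeta,\zeta')$ under $\pi_\ell\otimes\pi_{\ell'}$. The derivative of $\mathcal F$ at $0$ in the direction $w$ has the following contributions:

- the change of measure gives $\Theta$;
- the changes of $\phi_\mu$ and of $\phi_\nu$ give $-\Theta$ each, by (A.6);
- the term $A_\mu^\top wA_\nu$ gives $\Theta$, by (A.6) applied twice.

They cancel. Taylor's theorem then gives $|\mathcal F(w)|\le C\|w\|_\infty^2$ for $\|w\|_\infty\le1$, uniformly in $\ell,\ell'$. For larger $w$, the same bound follows from $|\mathcal F(w)|\le C(1+\|w\|_\infty)$. By (A.3),

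$$
\sum_{\mu\ne\nu}|\mathbb E[\psi_\mu\psi_\nu]|\le CMr^4n/\epsilon. \tag{A.8}
$$

Finally, $\mathbb E[\sum_\mu\tilde G_\mu\mid\Pi]=\mathbb E[\sum_\mu(\tilde G_\mu-\psi_\mu)\mid\Pi]$. Its second moment is at most the sum of the bounds (A.7) and (A.8). Together with (A.2), this proves the lemma. ∎

### B. Proof of Proposition 1

We may assume $\Delta\le1/2$, $K\ge2P$ and $\mu_1>0$, since otherwise (3.1) holds for large $C$. Regard the field as a random vector $h=(h_i(\xi^\mu,y^\mu))_\mu$, and use the inner product $(f,g)=K^{-1}\sum_\mu\mathbb E[f^\mu g^\mu]$. Then $\mu_1=(\xi_i,h)$ and $\mu_2=\|h\|^2$. Write $h=h^J+h'$ for the two sums in (2.1), and put $\|J\|^2=\sum_T\mathbb EJ_T^2$.

**Step 1: the noise.** Call *column $j$* the collection of all archetype and example entries at site $j$. The columns are independent. Let $\mathbb E_j$ average over column $j$. The Hoeffding components

$$
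f_U=\prod_{j\in U}(1-\mathbb E_j)\prod_{j\notin U\cup\{i\}}\mathbb E_j\,f,\qquad U\subset[N]\setminus\{i\},
$$

are orthogonal and sum to $f$.

Put $f^T=(J_T\xi_T^\mu)_\mu$. For $j\in T$, Bessel's inequality gives $\sum_\mu(\mathbb E_j[J_T\xi_j^\mu])^2\le\mathbb E_jJ_T^2$. Hence

$$
\sum_{U\subsetneq T}\|f_U^T\|^2\le\sum_{j\in T}\|\mathbb E_jf^T\|^2\le\frac PK\,\mathbb EJ_T^2 .
$$

By locality, $h_T=f_T^T$ when $|T|=P-1$. Therefore

$$
\mu_2\ge\|h_\emptyset\|^2+(1-P/K)\|J\|^2. \tag{B.1}
$$

Cauchy–Schwarz on each lower-order component gives $\|h^J\|^2\le(1+Pd/K)\|J\|^2$. Thus $\|J\|$, $\|h^J\|$ and $\|h'\|$ are all at most $C\sqrt{\mu_2}$.

**Step 2: the label neurons.** The vector $h'$ lies in the span of the vectors $(\xi_T^\mu y_L^\mu)_\mu$ appearing in the second sum of (2.1). This space is independent of column $i$ and has dimension at most $C(H+1)N^{P-2}$.

Let $v$ be a function of column $i$ with independent centred coordinates of variance at most one. Its projection on that space has expected squared Euclidean length at most the dimension. Hence

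$$
|(v,h')|\le C\sqrt{\Delta\mu_2}. \tag{B.2}
$$

**Step 3: applying Lemma 1.** Fix $T$ and let $S=T\cup\{i\}$. Regard each exceptional example as a separate batch. Let $\Pi$ record all $\Lambda$ states of the synapse and the entries of the exceptional examples on $S$. Its level sets are products over batches, it determines $J_T$, and we may take $n=PKM\theta$.

*General $B$.* Take $A(\xi,\zeta)=-2^{-P}\zeta_S$, which satisfies (A.1) with $k=P$. Then

$$
Z_u=-\prod_{j\in S}\frac{\mathbb P(x_{u,j}\mid+)-\mathbb P(x_{u,j}\mid-)}{2\,\mathbb P(x_{u,j}\mid\xi_j^\mu)} .
$$

For a single entry, $\sum_x\mathbb P(x\mid-)^2/\mathbb P(x\mid+)=(1+3r^2)/(1-r^2)$. A unit of size $b$ therefore has $\mathbb EZ_u^2=\chi_b^P$. Since $b\mapsto\chi_b^P$ is convex and vanishes at $0$,

$$
Mr^{2k}\le\sum_{u\in\mu}\mathbb EZ_u^2\le1/\varrho, \tag{B.3}
$$

with $\varrho=B/(M\chi_B^P)$.

*The case $B=1$.* For a nonempty $V\subset S$ with $|V|=k$, put

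$$
Z(x,\xi)=-\frac{r^k}{1-r^{2k}}\,(x_V-r^k\xi_V)\,\xi_{S\setminus V}.
$$

Define $A$ by $\sum_\zeta A(\xi,\zeta)\zeta_U=r^{-|U|}\mathbb E[Zx_U\mid\xi]$ for all $U\subset S$. Comparing Fourier coefficients shows that

$$
\sum_\zeta A(\xi,\zeta)\mathbb P(x\mid\zeta)=Z(x,\xi)\,\mathbb P(x\mid\xi),
$$

so $Z_u=Z(x_u,\xi^\mu)$. The row condition in (A.1) follows from $\mathbb E[Z\mid\xi]=0$, and the column condition from $\mathbb E[Z\mid x]=-r^Px_S$. The size conditions follow from $|\mathbb E[Zx_U\mid\xi]|\le Cr^{k+|U\triangle V|}$ and $|U|\le k+|U\triangle V|$. Now (B.3) holds with $\varrho=\rho_k$.

In either case set $c=\varrho/(1+\varrho)$. By (B.3),

$$
c^2Mr^{2k}\le1,\qquad\mathbb E(\xi_S^\mu-cG_\mu)^2\le(1-c)^2+\frac{c^2}\varrho=\frac1{1+\varrho}.
$$

Lemma 1 with $\epsilon=(1+Mr^2)\sqrt\theta$ bounds the second moment of $\mathbb E[\sum_\mu cG_\mu\mid\Pi]$ by $CK\Delta$. Writing $G_\mu^T$ for the variables attached to $T$, we obtain

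$$
\frac1K\sum_T\Big|\mathbb E\Big[J_T\sum_\mu cG_\mu^T\Big]\Big|\le C\sqrt{\Delta d/K}\,\|J\|\le C\sqrt{\Delta\mu_2}. \tag{B.4}
$$

**Step 4: the signal.** Use the general choice of $A$, or the choice $V=S$ for the sharper statement at $B=1$. The variables $\xi_S^\mu-cG_\mu$ are centred and independent across classes. By (B.2), (B.4) and Cauchy–Schwarz,

$$
\mu_1\le\sqrt{\frac d{K(1+\varrho)}}\,\|J\|+C\sqrt{\Delta\mu_2}. \tag{B.5}
$$

We also have $\mu_1=(\xi_i,h_\emptyset)\le\|h_\emptyset\|$. For $B=1$, the choice $V=\{i\}$ improves this last bound. It gives

$$
cG_\mu=(\xi_i^\mu-\hat\xi^\mu)\,\xi_T^\mu,\qquad\hat\xi^\mu=\frac{\sum_a\eta_i^{\mu,a}}{(1+\rho)Mr},\qquad\mathbb E(\hat\xi^\mu)^2=\frac1{1+\rho}.
$$

Write $\mu_1=(\hat\xi,h_\emptyset)+(\xi_i-\hat\xi,h)$ and apply (B.2) and (B.4) to the second term. This yields

$$
\mu_1\le\frac{\|h_\emptyset\|}{\sqrt{1+\rho}}+C\sqrt{\Delta\mu_2}. \tag{B.6}
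$$

Substituting these bounds into (B.1) gives

$$
\mu_2\ge(1-P/K)(1+\mathcal N_B)\big(\mu_1-C\sqrt{\Delta\mu_2}\big)_+^2,
$$

and the same inequality with $\mathcal N^{(unsup)}$ when $B=1$. Since $P/K\le C/N$, this proves (3.1). ∎

### C. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** The sum (3.2) is an integer counter of size $O(K)$, updated at the first presentation of each batch. Let $m=M/B$. Let $\bar\eta_j^{\mu,b}$ be the sum at site $j$ of the $b$-th group of examples of class $\mu$, divided by $Br$. Normalize the rule as

$$
J_T=\frac1{md}\sum_{\mu,b}\prod_{j\in T\cup\{i\}}\bar\eta_j^{\mu,b}.
$$

The contribution of class $\mu$ to $\xi_i^\mu h_i(\xi^\mu)$ has mean one. The average over $T$ of $\prod_{j\in T}\bar\eta_j^{\mu,b}\xi_j^\mu$ is independent of column $i$ and has mean one and variance $O(1/N)$. This contribution therefore converges in $L^2$ to $m^{-1}\sum_b\bar\eta_i^{\mu,b}\xi_i^\mu$, which has variance $\rho$.

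The remaining terms are indexed by pairs $(\nu,T)$ with $\nu\ne\mu$. Reversing all signs of one class at one site preserves the law of the data. These terms are therefore centred, mutually orthogonal, and orthogonal to the first contribution. Each has second moment

$$
\frac1{m^2d^2}\left[m\left(1+\frac{1-r^2}{Br^2}\right)^P+m(m-1)\right].
$$

There are $(K-1)d$ of them, which gives (3.3). ∎

**Proof of Proposition 3.** Fix $\mu$ and let $\sigma$ be either $\sigma^\mu$ or $\hat\sigma^\mu$. In both cases $\sigma$ is independent of the other classes. Write $\partial_iF_k$ for the coefficient of $\sigma_i$ in $F_k$.

Condition on $\sigma$ and on the signs $\eta_j^{\nu,a}\xi_j^\nu$ for $\nu\ne\mu$. The contributions of those classes to

$$
F_k(\sigma),\qquad\partial_iF_k(\sigma),\qquad\sum_iJ_{i,L}^{(1)}\sigma_i
$$

are polynomials of degree at most $p$ in the fair signs $\xi_j^\nu$. Each $k$ belongs to $O(N^{p-1})$ label sets. Counting monomials shows that the three $L^2$ norms are $O(N^{-1/2})$, $O(N^{-1})$ and $O(N^{1/2})$.

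Such polynomials satisfy $\|f\|_q\le(q-1)^{p/2}\|f\|_2$ for $q\ge2$ [15, Theorem 9.21]. By Markov's inequality with large $q$ and a union bound, with probability tending to one the three contributions are at most

$$
N^{-0.45},\qquad N^{-0.95},\qquad N^{0.55}
$$

in absolute value, simultaneously for all $\mu,k,i,L$ and both choices of $\sigma$.

Class $\mu$ contributes nothing to $F_k$ for $k\notin L_\mu$. For $k\in L_\mu$, it contributes $O(1/N)$ to $\partial_iF_k$, and

$$
\sum_a\big(\eta^{\mu,a}\cdot\sigma/N\big)^p+O(1/N)
$$

to $F_k$. Each overlap has mean $rr'$ if $\sigma=\sigma^\mu$, and mean at least $1/M$ if $\sigma=\hat\sigma^\mu$. By Hoeffding's inequality, with probability tending to one this contribution exceeds a positive constant for every $\mu$. We work on the intersection of these events, with $N$ large.

At $y=0$, the first sum in (3.4) exerts no field on the label neurons, because $p\ge2$. Neuron $k$ thus switches on exactly when $F_k(\sigma^\mu)>N^{-1/8}$, that is, when $k\in L_\mu$.

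At $y=y^\mu$, and for either choice of $\sigma$, the field on the visible neuron $i$ is $\sum_a\eta_i^{\mu,a}+O(N^{-1/5})$. The sum is an odd integer. The update therefore produces $\hat\sigma^\mu$, and every visible neuron is then strictly stable.

Finally consider the label neurons at $(\hat\sigma^\mu,y^\mu)$. For $k\in L_\mu$, both sums in (3.4) give a positive field. For $k\notin L_\mu$, the first sum gives at most $pN^{0.55}$, while the second gives $-(1+o(1))N^{5/8}$. Every label neuron is thus strictly stable as well. ∎

Sparse codes are a classical way to suppress cross-talk [16], and they have recently been combined with dense interactions [17]. Distributed hidden codes replace grandmother cells in [18, 19]. The construction above adapts these ideas to learning from noisy examples.

## Table of symbols

| Symbol | Meaning |
|---|---|
| $\alpha$ | load per incoming synapse, equal to $2\gamma/P$ |
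| $B$, $D$ | grouping of the curriculum, number of exceptions |
| $H$ | number of label neurons |
| $K$, $M$ | number of archetypes, examples per archetype |
| $\Lambda$ | number of batch presentations |
| $\mathcal N$ | noise-to-signal ratio |
| $r$ | quality of the examples |
| $s$, $\theta$ | bits per synapse, memory rate |
| $W$ | number of interleaved classes |
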